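# Sharp existence thresholds for multi-follower games with direct preference maps on a noncompact action set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lower level of a single leader multi-follower game in which $N\ge2$ followers choose from a common bounded closed convex subset $Y$ of a Banach space, without coupled constraints. Their preference maps are upper semicontinuous with closed convex values, and every preferred action lies at distance at least $\tau$ from the current one. We study the critical value of $\tau$ above which an equilibrium always exists. If $Y$ has density at most $\aleph_k$ and $N\ge k+2$, this value is exactly the inner Hausdorff measure of noncompactness $\chi(Y)$. In general, it is nondecreasing in $N$ and lies between $\chi(Y)/2$ and $\chi(Y)$. We construct sets showing that there are no other restrictions. In particular, the critical value for three followers equals $\chi(Y)$ on all sets of density at most $2^{\aleph_0}$ if and only if the continuum hypothesis holds.

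## 1 Introduction

In a *single leader multi-follower game* (SLMFG), a leader commits to a decision and several followers answer with an equilibrium of the resulting game. Chummongkhon, Kumam and Chaipunya [4] studied the case where the followers form an abstract economy in the sense of Shafer and Sonnenschein [16], with preference maps in place of objective functions. Their lower-level existence theorem is stated for closed convex subsets of Banach spaces, but its proof needs compactness. Their stability analysis adds the hypothesis that, for some $\tau>0$, no follower prefers an action at distance less than $\tau$ from the current feasible one. We call $\tau$ a *gap*. A follower with a gap overlooks small changes, so a gap should compensate for some lack of compactness. This paper determines how much.

The setting is as follows. An *action set* is a nonempty bounded closed convex subset $Y$ of a real Banach space. Each follower $\nu\in I:=\{1,\dots,N\}$, where $N\ge2$, chooses $y_\nu\in Y$ and has a preference map $P_\nu:Y^N\multimap Y$, whose values may be empty. Let $\Gamma_N(Y,\tau)$ be the class of profiles $P=(P_\nu)_{\nu\in I}$ such that

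- $(\Gamma_1)$ each $P_\nu$ is upper semicontinuous with closed convex values,
- $(\Gamma_2)$ $\|z-y_\nu\|\ge\tau$ whenever $z\in P_\nu(y)$.

The leader's decision selects a profile $P$, and the followers respond with a point of
$$\mathrm{NE}(P):=\{y\in Y^N \mid P_\nu(y)=\emptyset\ \text{ for all }\nu\in I\}.$$
Define the *existence threshold*
$$\tau_N(Y):=\sup\{\tau>0\mid \mathrm{NE}(P)=\emptyset\text{ for some }P\in\Gamma_N(Y,\tau)\},\qquad \sup\emptyset:=0 .$$
Thus a response is guaranteed when $\tau>\tau_N(Y)$, and it is not when $0<\tau<\tau_N(Y)$.

Let $\chi(Y)$ be the infimum of the numbers $r>0$ such that finitely many balls of radius $r$ with centres in $Y$ cover $Y$. We prove that
$$\tfrac12\chi(Y)\le\tau_2(Y)\le\tau_3(Y)\le\dots\le\chi(Y),\tag{1}$$
and that, for every integer $k\ge0$,
$$\tau_N(Y)=\chi(Y)\quad\text{if $Y$ has density at most $\aleph_k$ and }N\ge k+2.\tag{2}$$
So the threshold of every separable action set is exactly $\chi(Y)$. The main result, Theorem 3.8, says that (1) and (2) cannot be improved: every sequence of thresholds that they allow occurs for some action set. We also give an explicit set on which the existence theorem for three followers with gap $3/4$ is independent of ZFC.

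The closest earlier work concerns the minimal displacement $\inf_y\|f(y)-y\|$ of a self-map, introduced by Goebel [7]; Lemma 3.1 gives the connection. The upper bound in (1) is Schauder's approximation argument, and estimates of this kind are well known [5]. In the other direction, Klee [9] showed that every noncompact action set has a continuous self-map without fixed points. Lin and Sternfeld [11] found a Lipschitz one with positive minimal displacement, which gives $\tau_N(Y)>0$. Later quantitative results mostly concern balls and maps with a prescribed Lipschitz or condensing constant [2, 17]. Condensing preference maps are treated in [13]. I have found no earlier version of (2), or of the dependence on the number of players.

The role of $\aleph_k$ comes from two classical arguments. Lemma 3.3 is a homotopical form of Goblot's induction for derived limits [6]. Lemma 3.6 adapts the closure argument behind Kuratowski's characterization of the alephs [10] and Mitchell's theorem on the cohomological dimension of directed sets [15]. Bergfalk [1] gives a simplicial account of these ideas. Both lemmas are proved here in full.

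## 2 Preliminaries

This section fixes the notation and lists the standard facts that we use. We work in ZFC, and $Y^N$ carries the maximum norm. For $C\subset Y$, put $B_\varepsilon[C]:=\{z\in Y\mid d(z,C)<\varepsilon\}$. The *density* of $Y$ is the least cardinality of a dense subset.

A set-valued map $P$ is *upper semicontinuous* if $\{y\mid P(y)\subset O\}$ is open for every open $O$. Taking $O=\emptyset$ shows that the set where $P$ is empty is then open. A space is *$n$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $n$ extends over the corresponding disc. We write $D^m$ for the closed unit $m$-disc, with $\partial D^0=\emptyset$.

The following facts are well known.

1. Every open cover $(U_a)$ of a metric space has a locally finite continuous partition of unity $(\varphi_a)$ with $\varphi_a=0$ outside $U_a$.
2. (KKM lemma.) Let $M_0,\dots,M_d$ be closed subsets of the standard $d$-simplex. If every point $s$ of the simplex lies in some $M_j$ with $s_j>0$, then $\bigcap_jM_j\neq\emptyset$.
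3. For a nonempty set $Z$, let $Z^{*N}$ be the simplicial complex with vertex set $I\times Z$ whose simplices contain at most one vertex from each $\{\nu\}\times Z$. With the CW topology, this join is $(N-2)$-connected. For finite $Z$, see [12, Section 4.4]. The general case follows because a compact subset lies in a finite subcomplex.
4. Under Martin's axiom (MA) and the negation of the continuum hypothesis (CH), a union of $\aleph_1$ Lebesgue null sets is null. If ZFC is consistent, then so are ZFC + CH and ZFC + MA + ¬CH. See [8].

**Remark 2.1.** A profile in $\Gamma_N(Y,\tau)$, with constraint maps $K_\nu\equiv Y$, satisfies the hypotheses (A1)–(A4) of [4] as printed, as well as the gap condition of [4, Section 3.2]. The printed (A3) asks that the set where $K_\nu\cap P_\nu$ is empty be open. The proof in [4] works with the complementary set. If that set were also open, connectedness would make it empty or all of $Y^N$, so we keep the printed form.

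We exclude coupled constraints because no gap can compensate for them. If $Y$ is noncompact and $g:Y\to Y$ is continuous without fixed points [9], then the constraints $y_1=g(y_2)$ and $y_2=y_1$ are already inconsistent.

## 3 Threshold analysis for abstract economy problems

In this section the leader's decision is fixed, and $Y$ always denotes an action set.

### 3.1 An existence result

We begin by expressing the threshold through single-valued maps. The second half of the proof is Cellina's approximation argument [3].

**Lemma 3.1.** *We have $\tau_N(Y)=\sup_f\inf_{y\in Y^N}\|f(y)-y\|$, where $f$ ranges over the continuous self-maps of $Y^N$.*

*Proof.* Suppose that $\|f(y)-y\|\ge\tau>0$ for all $y$. Put $P_\nu(y):=\{f_\nu(y)\}$ on the closed set where $\|f_\nu(y)-y_\nu\|\ge\tau$, and $P_\nu(y):=\emptyset$ elsewhere. This profile belongs to $\Gamma_N(Y,\tau)$ and has no equilibrium.

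Conversely, let $P\in\Gamma_N(Y,\tau)$ have no equilibrium, and let $\varepsilon>0$. The closed sets $W_\nu:=\{y\mid P_\nu(y)\ne\emptyset\}$ cover $Y^N$. Fix $\nu$. For each $w\in W_\nu$, choose $p_w\in P_\nu(w)$ and $r_w\in(0,\varepsilon)$ such that
$$\|y-w\|<2r_w\ \Longrightarrow\ P_\nu(y)\subset B_\varepsilon[P_\nu(w)].$$
Cover $Y^N$ by the open balls with centres $w$ and radii $r_w$, together with $Y^N\setminus W_\nu$. Let $(\varphi_w),\varphi_*$ be a corresponding partition of unity. Fix $p_*\in Y$ and put $f_\nu:=\sum_w\varphi_wp_w+\varphi_*p_*$.

Let $y\in W_\nu$, so that $\varphi_*(y)=0$. Among the indices $w'$ with $\varphi_{w'}(y)>0$, let $w$ have the largest radius. Every such $w'$ satisfies $\|w'-w\|<2r_w$, so $p_{w'}$ lies in the convex set $B_\varepsilon[P_\nu(w)]$. Hence $f_\nu(y)$ lies there too. By $(\Gamma_2)$ at $w$ and $\|y-w\|<\varepsilon$, we get $\|f_\nu(y)-y_\nu\|\ge\tau-2\varepsilon$. Since the $W_\nu$ cover $Y^N$, the map $f=(f_\nu)$ moves every point by at least $\tau-2\varepsilon$. ∎

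The threshold is unchanged if $(\Gamma_1)$ asks for lower semicontinuity instead. In the first half of the proof, use the open condition $\|f_\nu(y)-y_\nu\|>\tau'$ with $\tau'<\tau$. In the second half, shrink the now open cover $(W_\nu)$ to a closed cover $(C_\nu)$. The map equal to $P_\nu$ on $C_\nu$ and to $Y$ elsewhere is lower semicontinuous with nonempty closed convex values, so Michael's theorem [14] gives a continuous selection $f_\nu$.

**Proposition 3.2.** *For all $N\ge2$, we have $\tau_N(Y)\le\tau_{N+1}(Y)\le\chi(Y)$.*

*Proof.* For the first inequality, add a follower whose preference map is empty and whose action the others ignore.

For the second, let $r>\chi(Y)$ and choose a finite $E\subset Y$ with $B_r[E]=Y$. Let $\pi(z)$ be the average of the points $e\in E$ with weights proportional to $\max\{0,r-\|z-e\|\}$. Then $\pi:Y\to\operatorname{conv}E$ is continuous and $\|\pi(z)-z\|<r$. For a continuous self-map $f$ of any finite power of $Y$, Brouwer's theorem gives $y$ with $y_\nu=\pi(f_\nu(y))$ for all $\nu$. Thus $\|f(y)-y\|<r$, and Lemma 3.1 applies. ∎

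### 3.2 A nonexistence result

To destroy all equilibria, we give each follower a distant target. A target has to be replaced when the follower approaches it, and some other follower must remain dissatisfied during the replacement. The next lemma will show that $k+2$ followers can coordinate $\aleph_k$ replacements continuously.

For a set $A$, let $Q(A)$ be the set of finitely supported $t\in[0,1]^A$, and put $\operatorname{top}(t):=\{a\mid t_a=1\}$. For $F\subset A$, we regard $Q(F)$ as a subset of $Q(A)$ by extending with zeros.

Suppose that subspaces $S(F)$ of a topological space $S(\emptyset)$ are given for all finite $F\subset A$, with $S(G)\subset S(F)$ whenever $F\subset G$. For a space $T$, call a map $g:Q(A)\times T\to S(\emptyset)$ *carried by $S$* if

- $g$ is continuous on $Q(F)\times T$ for every finite $F\subset A$,
- $g(t,w)\in S(\operatorname{top}(t))$ for all $(t,w)$.

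We read "$|A|\le\aleph_{-1}$" as "$A$ is finite".

**Lemma 3.3.** *Let $k\ge-1$, $n\ge0$ and $|A|\le\aleph_k$, and suppose that every $S(F)$ is $n$-connected. If $0\le m\le n-k$, then every carried map $g$ on $Q(A)\times\partial D^m$ extends to a carried map on $Q(A)\times D^m$.*

*Proof.* We use induction on $k$. Let $k=-1$, so that $A$ is finite and $m\le n+1$. If $m=0$, take a constant map with value in $S(A)$. Otherwise, write $\mathbf 1=(1,\dots,1)\in Q(A)$ and put
$$G(t,\rho w):=g\big((2\rho-1)t+(2-2\rho)\mathbf 1,\,w\big),\qquad w\in\partial D^m,\ \tfrac12\le\rho\le1.$$
Moving $t$ towards $\mathbf 1$ can only enlarge $\operatorname{top}(t)$, so these values lie in $S(\operatorname{top}(t))$. At $\rho=\frac12$ we obtain the map $w\mapsto g(\mathbf 1,w)\in S(A)$, which does not depend on $t$. Extend it over the inner disc within the $n$-connected space $S(A)$.

Now let $k\ge0$, and identify $A$ with an ordinal $\alpha\le\omega_k$. Every $\beta<\alpha$ satisfies $|\beta|\le\aleph_{k-1}$. We construct carried maps $G_\beta$ on $Q(\beta)\times D^m$, for $\beta\le\alpha$, that extend one another and agree with $g$ on $Q(\beta)\times\partial D^m$. The finite case gives $G_0$. At a limit ordinal take the union, which is carried because every finite subset lies in an earlier ordinal.

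Suppose that $G_\beta$ is given, where $\beta<\alpha$, and write $Q(\beta+1)=Q(\beta)\times[0,1]$. On $Q(\beta)\times\{1\}\times\partial D^m$, the map $g$ is carried by the family
$$S'(F):=S(F\cup\{\beta\}),\qquad F\subset\beta\text{ finite}.$$
By the induction hypothesis, it extends to a map $H$ on $Q(\beta)\times\{1\}\times D^m$ carried by $S'$. The maps $G_\beta$, $H$ and $g$ fit together to a map on
$$Q(\beta)\times\partial([0,1]\times D^m),$$
carried by the restriction of $S$ to subsets of $\beta$. Since $m+1\le n-(k-1)$, the induction hypothesis extends it over $Q(\beta)\times[0,1]\times D^m$. Call the extension $G_{\beta+1}$. The condition $G_{\beta+1}(t,w)\in S(\operatorname{top}(t))$ holds by construction when $t_\beta<1$, and by the choice of $H$ when $t_\beta=1$. The map $G_\alpha$ is the required extension. ∎

**Lemma 3.4.** *Let $k\ge0$ and $\tau>0$. Let $(U_a)_{a\in A}$ be a relatively open cover of $Y$ with $|A|\le\aleph_k$. Suppose that
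$$Z(F):=\Big\{z\in Y\ \Big|\ \|z-y\|\ge\tau\text{ for all }y\in\bigcup_{a\in F}U_a\Big\}$$
is nonempty for every finite $F\subset A$. Then $\tau_{k+2}(Y)\ge\tau$.*

*Proof.* Put $N:=k+2$. The complexes $S(F):=Z(F)^{*N}$ are $k$-connected and decrease as $F$ grows. Lemma 3.3 with $n=k$ and $m=0$ gives a carried map $g:Q(A)\to S(\emptyset)$.

Take a partition of unity $(\varphi_a)$ for the cover, and define $t:Y^N\to Q(A)$ by
$$t_a(y):=\max_{\nu\in I}\ \frac{\varphi_a(y_\nu)}{\max_{b\in A}\varphi_b(y_\nu)} .$$
Near each point, $t$ is a continuous map into a finite-dimensional cube $Q(F)$. Hence $g\circ t$ is continuous.

Let $s_\nu(y)$ be the total barycentric weight of the vertices $(\nu,z)$, $z\in Y$, in $g(t(y))$. The functions $s_\nu$ are continuous and sum to $1$. Where $s_\nu(y)>0$, exactly one such vertex $(\nu,p_\nu(y))$ has positive weight. Since barycentric coordinates are continuous, $p_\nu$ is locally constant there. Therefore
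$$P_\nu(y):=\begin{cases}\{p_\nu(y)\}&\text{if }s_\nu(y)\ge1/N,\\ \emptyset&\text{otherwise}\end{cases}$$
defines a profile that satisfies $(\Gamma_1)$ and has no equilibrium.

To check $(\Gamma_2)$, choose $a$ maximizing $\varphi_a(y_\nu)$. Then $y_\nu\in U_a$ and $a\in\operatorname{top}(t(y))$. As $g$ is carried, $p_\nu(y)\in Z(\{a\})$ whenever it is defined. Thus $\|p_\nu(y)-y_\nu\|\ge\tau$. ∎

**Theorem 3.5.** *Every action set satisfies $\tau_2(Y)\ge\chi(Y)/2$. If $Y$ has density at most $\aleph_k$, where $k\ge0$, then $\tau_N(Y)=\chi(Y)$ for all $N\ge k+2$.*

*Proof.* By Proposition 3.2, we may assume $\chi(Y)>0$. If $0<r<\chi(Y)$, then for every finite $E\subset Y$ there is $z\in Y$ with $d(z,E)\ge r$.

For the first assertion, let $0<\tau<r/2$. Choose $z_1,z_2,\ldots\in Y$ at mutual distances at least $r$, and put
$$U_n:=\Big\{y\in Y\ \Big|\ \inf_{j\ge n}\|y-z_j\|>\tau\Big\}.$$
These sets are open and increasing. They cover $Y$, because a point is at distance less than $r/2$ from at most one $z_j$. Moreover, $z_n$ is at distance at least $\tau$ from every point of $U_n$. Lemma 3.4 with $k=0$ gives $\tau_2(Y)\ge\tau$.

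For the second assertion, let $0<\tau<r$. Cover $Y$ by the open balls of radius $r-\tau$ centred at a dense set of cardinality at most $\aleph_k$. A point at distance at least $r$ from finitely many centres is at distance at least $\tau$ from their balls. Lemma 3.4 gives $\tau_{k+2}(Y)\ge\tau$. Hence $\tau_{k+2}(Y)\ge\chi(Y)$, and Proposition 3.2 finishes the proof. ∎

### 3.3 An existence result for few followers

We next show that, on suitable sets, $k+1$ followers cannot keep someone dissatisfied everywhere. Call a family $\mathcal A$ of sets *$\aleph_k$-directed* if the union of any fewer than $\aleph_k$ of its members is contained in a member. Since $\omega_k$ is regular, an increasing chain indexed by $\omega_k$ is $\aleph_k$-directed.

**Lemma 3.6.** *Let $k\ge0$, and let $\mathcal A$ be an $\aleph_k$-directed family with union $\Lambda$. Suppose that a finite set $L(F)\subset\Lambda$ is assigned to every finite $F\subset\mathcal A$. Then there are $A_1,\dots,A_{k+1}\in\mathcal A$, not necessarily distinct, such that*
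$$\bigcap_{j=1}^{k+1}L(\{A_i\mid i\ne j\})\ \subset\ \bigcap_{j=1}^{k+1}A_j.\tag{3}$$

*Proof.* For $k=0$, choose $A_1\supset L(\emptyset)$. Let $k\ge1$. Recursively choose an increasing chain $(C_\xi)_{\xi<\omega_{k-1}}$ in $\mathcal A$ such that $C_\xi\supset L(F)$ for every finite $F\subset\{C_\eta\mid\eta<\xi\}$. This is possible because each step has to accommodate at most $\aleph_{k-1}$ members and points. Put $\mathcal A':=\{C_\xi\mid\xi<\omega_{k-1}\}$ and $\Lambda':=\bigcup\mathcal A'$. Then $L(F)\subset\Lambda'$ for every finite $F\subset\mathcal A'$.

Choose $A_{k+1}\in\mathcal A$ containing $\Lambda'$. Apply the induction hypothesis to $\mathcal A'$ and
$$L'(F):=L(F\cup\{A_{k+1}\})\cap\Lambda',$$
obtaining $A_1,\dots,A_k\in\mathcal A'$. If $\lambda$ belongs to the left side of (3), then
$$\lambda\in L(\{A_1,\dots,A_k\})\subset\Lambda'\subset A_{k+1}.$$
Consequently $\lambda\in L'(\{A_i\mid i\le k,\ i\ne j\})$ for each $j\le k$, and so $\lambda\in A_1\cap\dots\cap A_k$. ∎

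Our action sets will lie in the closed convex set
$$\Omega(\Lambda):=\{z\in\ell_\infty(\Lambda)\mid 0\le z\le1,\ \ z(\lambda)+z(\mu)\le1\text{ whenever }\lambda\ne\mu\}.$$
Its diameter is at most $1$, and each of its points has at most one coordinate greater than $1/2$. We write $\mathbf 1_A$ for the indicator function of $A$, and $e_\lambda:=\mathbf 1_{\{\lambda\}}$.

**Theorem 3.7.** *Let $k\ge1$ and $c\in[\frac12,1]$, and let $Y\subset\Omega(\Lambda)$ be an action set containing $0$. Suppose that $(1-c)\mathbf 1_A\in Y$ for every $A$ in an $\aleph_k$-directed family $\mathcal A$ with union $\Lambda$. Then $\tau_{k+1}(Y)\le c$.*

*Proof.* Put $N:=k+1$ and suppose that $\tau_N(Y)>c$. By Lemma 3.1, there are $\tau>c$ and a continuous $f:Y^N\to Y^N$ with $\|f(y)-y\|>\tau$ for all $y$. For $b\in Y$, write $g_\nu(b):=f_\nu(b,\dots,b)$. Call $\lambda\in\Lambda$ a *label* of $b$ if
$$g_\nu(b)(\lambda)-b(\lambda)\ge\tau\quad\text{for some }\nu\in I.$$
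The points having a given label form a closed set.

**Claim 1:** Every $b\in Y$ has at most $N$ labels, and it has at least one if $b\le\frac12$.

At a label, some $g_\nu(b)$ exceeds $1/2$, and for each $\nu$ this happens at no more than one coordinate. Next, there are $\nu$ and $\lambda$ with $|g_\nu(b)(\lambda)-b(\lambda)|>\tau$. If $b\le\frac12$, this difference is at least $-\frac12$, so it must exceed $\tau$.

**Claim 2:** Only finitely many labels occur on a compact set $C\subset Y$.

Cover each $g_\nu(C)$ by finitely many subsets of $Y$ of diameter less than $\tau-\frac12$. Suppose that $z,z'$ lie in one of them, with $z(\lambda)\ge\tau$ and $z'(\mu)\ge\tau$. Then $z(\mu)>\frac12$, so $\mu=\lambda$. Each subset therefore accounts for at most one label.

For finite $F\subset\mathcal A$, let $L(F)$ be the set of labels occurring on
$$\operatorname{conv}\big(\{0\}\cup\{(1-c)\mathbf 1_A\mid A\in F\}\big).$$
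It is finite by Claim 2. Take $A_1,\dots,A_N$ from Lemma 3.6. Let $\Delta$ be the standard simplex with coordinates $s_0,\dots,s_N$ and facets $\Delta_j:=\{s\in\Delta\mid s_j=0\}$. Define $b:\Delta\to Y$ by
$$b(s):=(1-c)\sum_{j=1}^Ns_j\mathbf 1_{A_j}.$$
Note that $b(s)\le\frac12$.

**Claim 3:** No label occurs on all of $b(\Delta_0),\dots,b(\Delta_N)$.

If $\lambda$ occurs on $b(\Delta_j)$ for every $j\ge1$, then (3) puts $\lambda$ in every $A_j$. For $s\in\Delta_0$ we then have $b(s)(\lambda)=1-c$. Hence $g_\nu(b(s))(\lambda)-b(s)(\lambda)\le c<\tau$ for all $\nu$, which proves the claim.

For each label $\lambda$ occurring on $b(\Delta)$, choose $j(\lambda)$ such that $\lambda$ does not occur on $b(\Delta_{j(\lambda)})$. Put
$$M_j:=\{s\in\Delta\mid b(s)\text{ has a label }\lambda\text{ with }j(\lambda)=j\},\qquad j=0,\dots,N.$$
These sets are closed by Claim 2 and cover $\Delta$ by Claim 1. Moreover, $s_j>0$ on $M_j$. The KKM lemma gives a point $s$ in all of them. Then $b(s)$ has $N+1$ distinct labels, contrary to Claim 1. ∎

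### 3.4 A characterization result

Combining Lemma 3.4 with Theorem 3.7, we can prescribe all the thresholds of one action set at once. Both $\tau_N$ and $\chi$ scale linearly with $Y$, so we normalize $\chi(Y)=1$.

**Theorem 3.8.** *Let $(c_N)_{N\ge2}$ be real numbers, and let $k\ge0$ be an integer.*

*(a) There is an action set $Y$ with $\chi(Y)=1$ and $\tau_N(Y)=c_N$ for all $N\ge2$ if and only if $\frac12\le c_2\le c_3\le\dots\le1$.*

*(b) There is such a set of density at most $\aleph_k$ if and only if, in addition, $c_{k+2}=1$.*

*Proof.* Necessity follows from Proposition 3.2 and Theorem 3.5.

For sufficiency, put $c_1:=\frac12$. Let $M:=\{0,1,2,\dots\}$ in case (a), and $M:=\{0,\dots,k\}$ in case (b). Let $\Lambda$ consist of the finitely supported sequences $\lambda=(\lambda_m)_{m\in M}$ of ordinals $\lambda_m<\omega_m$. For $m\in M$ and $\alpha<\omega_m$, put
$$A_{m,\alpha}:=\{\lambda\in\Lambda\mid\lambda_m<\alpha\},\qquad u_{m,\alpha}:=(1-c_{m+1})\mathbf 1_{A_{m,\alpha}}.$$
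Call the vectors $u_{m,\alpha}$ and $e_\lambda$ *generators*. Let $Y_0$ be their convex hull, and let $Y$ be its closure in $\ell_\infty(\Lambda)$. Then $0=u_{0,0}\in Y\subset\Omega(\Lambda)$. In case (b) there are $\aleph_k$ generators, so $Y$ has density at most $\aleph_k$.

**Claim 1:** $\chi(Y)=1$.

The diameter gives $\chi(Y)\le1$. A finite set $E\subset Y_0$ involves finitely many generators. Choose $\lambda\in\Lambda$ with $\lambda_m\ge\alpha$ for every $u_{m,\alpha}$ involved, and with $\lambda_0>\mu_0$ for every $e_\mu$ involved. All points of $E$ vanish at $\lambda$, so $d(e_\lambda,E)\ge1$. Since $Y_0$ is dense in $Y$, the claim follows.

If $N\ge2$ and $N-1\notin M$, we are in case (b) with $N\ge k+2$. Theorem 3.5 then gives $\tau_N(Y)=1=c_N$. From now on, let $N\ge2$ and $N-1\in M$.

**Claim 2:** $\tau_N(Y)\le c_N$.

The chain $(A_{N-1,\alpha})_{\alpha<\omega_{N-1}}$ is $\aleph_{N-1}$-directed and has union $\Lambda$. Apply Theorem 3.7 with $c=c_N$.

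**Claim 3:** $\tau_N(Y)\ge c_N$.

Let $0<\tau<c_N$. The set
$$\Lambda':=\{\lambda\in\Lambda\mid\lambda_m=0\text{ for all }m\ge N-1\}$$
has cardinality $\aleph_{N-2}$ and is directed by the coordinatewise order. For $\mu\in\Lambda'$, put
$$q_\mu(y):=\sup\{y(\lambda)\mid\lambda\in\Lambda',\ \lambda\ge\mu\},\qquad U_\mu:=\{y\in Y\mid q_\mu(y)<1-\tau\}.$$
Each $q_\mu$ is $1$-Lipschitz, so $U_\mu$ is open in $Y$.

Given $y\in Y_0$, choose $\mu\in\Lambda'$ with $\mu_m\ge\alpha$ for every $u_{m,\alpha}$ involved in $y$ that has $m\le N-2$, and with $\mu_0>\lambda_0$ for every $e_\lambda$ involved in $y$. These generators vanish at all coordinates used by $q_\mu$. The remaining ones are of the form $u_{m,\alpha}$ with $m\ge N-1$, and are bounded by $1-c_{m+1}\le1-c_N$. Thus $q_\mu(y)\le1-c_N$. Every point of $Y$ is at distance less than $c_N-\tau$ from a point of $Y_0$, so the sets $U_\mu$ cover $Y$.

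Finitely many indices $\mu$ have a common upper bound $\lambda\in\Lambda'$. For $y$ in any of the corresponding sets $U_\mu$, we have $\|e_\lambda-y\|\ge1-y(\lambda)>\tau$. Lemma 3.4 gives $\tau_N(Y)\ge\tau$, which proves the claim and the theorem. ∎

For instance, there is a set on which every additional follower strictly raises the threshold. There is another on which the threshold is $\chi(Y)/2>0$ for every $N\ge2$.

**Corollary 3.9.** *Let $N\ge2$. The equality $\tau_N(Y)=\chi(Y)$ holds for all action sets of density at most $2^{\aleph_0}$ if and only if $2^{\aleph_0}\le\aleph_{N-2}$. For $N=3$, it is therefore equivalent to CH.*

*Proof.* If $2^{\aleph_0}\le\aleph_{N-2}$, apply Theorem 3.5. Otherwise $\aleph_{N-1}\le2^{\aleph_0}$. Theorem 3.8(b), with $k=N-1$, $c_2=\dots=c_N=\frac12$ and all later terms equal to $1$, then gives a counterexample. ∎

The dependence on set theory is already visible on a single explicit set.

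**Example 3.10.** Consider, with the supremum norm, the action set
$$Y:=\{z\in\Omega(\mathbb R)\mid z=0\text{ Lebesgue almost everywhere}\}.$$
Finitely many of its points have a common zero $s$, and $e_s\in Y$. Hence $\chi(Y)=1$.

Assume CH, and let $0<\tau<1$. There are $\aleph_1$ Borel null sets $A$, and the open sets
$$U_A:=\Big\{y\in Y\ \Big|\ \sup_{s\notin A}y(s)<1-\tau\Big\}$$
cover $Y$. If $s$ lies outside finitely many given sets $A$, then $e_s$ is at distance at least $\tau$ from every point of the corresponding $U_A$. Lemma 3.4 and (1) give $\tau_3(Y)=1$.

Assume MA + ¬CH instead. The null sets are then $\aleph_2$-directed, and $\frac12\mathbf 1_A\in Y$ for every null set $A$. Theorem 3.7 and (1) give $\tau_3(Y)=\frac12$.

Hence, if ZFC is consistent, it neither proves nor refutes that every profile in $\Gamma_3(Y,\frac34)$ has an equilibrium.

## 4 A sharp existence result for SLMFG with direct preference maps

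We now restore the leader, with a decision set $X$ and an objective $\Theta:X\times Y^N\to\mathbb R$. The preference maps become $P_\nu:X\times Y^N\multimap Y$, and $\mathrm{NE}(x)$ denotes the equilibrium set of the profile $(P_\nu(x,\cdot))_{\nu\in I}$. Upper semicontinuous preferences make the graph of $\mathrm{NE}$ open, which suits the pessimistic problem
$$\min_{x\in X}\ \sup_{y\in\mathrm{NE}(x)}\Theta(x,y)\qquad\text{s.t.}\quad\mathrm{NE}(x)\ne\emptyset.\tag{4}$$

**Theorem 4.1.** *Let $Y$ be an action set, $N\ge2$ and $\tau>0$. Consider data such that*

*(a) $X$ is a nonempty compact topological space,*

*(b) $\Theta$ is lower semicontinuous and bounded above,*

*(c) each $P_\nu$ is upper semicontinuous on $X\times Y^N$ with closed convex values, and $\|z-y_\nu\|\ge\tau$ for all $z\in P_\nu(x,y)$.*

*If $\tau>\tau_N(Y)$, then $\mathrm{NE}(x)\neq\emptyset$ for every $x$, and (4) has a solution. If $\tau<\tau_N(Y)$, there are maps satisfying (c) for which $\mathrm{NE}(x)=\emptyset$ for every $x$. The dividing value is $\chi(Y)$ whenever $Y$ has density at most $\aleph_{N-2}$, and in particular whenever $Y$ is separable.*

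*Proof.* Let $\tau>\tau_N(Y)$. Each profile $(P_\nu(x,\cdot))_{\nu\in I}$ belongs to $\Gamma_N(Y,\tau)$, so $\mathrm{NE}(x)\neq\emptyset$. Put $v(x):=\sup_{y\in\mathrm{NE}(x)}\Theta(x,y)$. For each $r\in\mathbb R$, the set $\{v>r\}$ is the projection onto $X$ of the open set
$$\{(x,y)\mid\Theta(x,y)>r,\ \ P_\nu(x,y)=\emptyset\text{ for all }\nu\in I\}.$$
Thus $v$ is lower semicontinuous and attains its minimum on $X$.

If $\tau<\tau_N(Y)$, take a profile in $\Gamma_N(Y,\tau)$ without equilibria and use it for every $x$. The last assertion follows from Theorem 3.5. ∎

The same threshold governs the feasibility of the optimistic problem considered in [4], which minimizes $\Theta$ over the graph of $\mathrm{NE}$. Under (a)–(c) alone, its infimum need not be attained. Indeed, take $a,b\in Y$ with $\|a-b\|\ge\tau$. Let $P_\nu(x,y):=\{b\}$ if $y_\nu=a$, and $P_\nu(x,y):=\emptyset$ otherwise. Then $\mathrm{NE}(x)=(Y\setminus\{a\})^N$, and on this set $\Theta(x,y):=\|y_1-a\|$ has the unattained infimum $0$.

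## References

[1] J. Bergfalk, The first omega alephs: from simplices to trees of trees to higher walks, *Adv. Math.* 393 (2021); arXiv:2008.03386.

[2] E. Casini and K. Goebel, Why and how much Brouwer's fixed point theorem fails in noncompact setting?, *Milan J. Math.* 78 (2010).

[3] A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.* 82 (1969), 17–24.

[4] Y. Chummongkhon, P. Kumam and P. Chaipunya, An existence theorem for single leader multi-follower games with direct preference maps, arXiv preprint, April 2025.

[5] M. Furi and M. Martelli, On the minimal displacement of points under α-Lipschitz maps in normed spaces, *Boll. Un. Mat. Ital.* 9 (1974), 791–799.

[6] R. Goblot, Sur les dérivés de certaines limites projectives. Applications aux modules, *Bull. Sci. Math.* 94 (1970), 251–255.

[7] K. Goebel, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.* 45 (1973), 151–163.

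[8] T. Jech, *Set Theory*, third edition, Springer, 2003.

[9] V. L. Klee, Some topological properties of convex sets, *Trans. Amer. Math. Soc.* 78 (1955), 30–45.

[10] K. Kuratowski, Sur une caractérisation des alephs, *Fund. Math.* 38 (1951), 14–17.

[11] P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985), 633–639.

[12] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[13] G. Mehta, Maximal elements of condensing preference maps, *Appl. Math. Lett.* 3 (1990), 69–71.

[14] E. Michael, Continuous selections. I, *Ann. of Math.* 63 (1956), 361–382.

[15] B. Mitchell, The cohomological dimension of a directed set, *Canad. J. Math.* 25 (1973), 233–238.

[16] W. Shafer and H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, *J. Math. Econom.* 2 (1975), 345–348.

[17] M. Väth, On the minimal displacement problem of γ-Lipschitz maps and γ-Lipschitz retractions onto the sphere, *Z. Anal. Anwend.* 21 (2002), 901–914.
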